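# Necessary and Sufficient Conditions for Achieving Each Rate of Regret with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $n$ actions and an arbitrary family of stochastic instances, with categorical or Gaussian observations. This note determines all the rates $f$ for which a single algorithm has regret $O(f(T))$ on every instance of the family. There are exactly $2n$ possible answers. The best rate is bounded, or linear, or one of the first $n-1$ iterated logarithms $\log T, \log\log T, \dots$, which is either attained or missed by an arbitrarily slowly growing factor. We give a necessary and sufficient condition for each answer, based on repeatedly deleting the actions whose optimality the remaining actions cannot confirm. When rewards are observed, only two answers survive: bounded and logarithmic. In particular, we characterise the structured bandits that admit bounded regret.

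## 1 Stochastic Decision Problems

Let $A$ be a set of $n \geq 2$ actions, and fix $D \geq 1$. Each action $a$ has a parameter $\theta_a \in \Theta \subseteq \mathbb{R}^D$. Pulling $a$ returns an independent observation with mean $\theta_a$. We treat two models together.

- In the *categorical* model, $\Theta$ is the probability simplex. The observation is the $y$-th unit vector with probability $\theta_a(y)$.
- In the *Gaussian* model, $\Theta = \mathbb{R}^D$. The observation is normal with identity covariance.

An *instance* is a pair $I = (\theta^I, O^I)$, where $\theta^I \in \Theta^A$ and $O^I \subseteq A$ is the non-empty set of *optimal* actions. A *family* $\mathcal{F}$ is any set of instances. An algorithm $L$ knows the family, and maps each history of actions and observations to a distribution over actions. If $u_a^T$ counts the pulls of $a$ in the first $T$ rounds, the regret is

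$$R^T_{L,I} = \sum_{a \notin O^I} \mathbb{E}_{L,I}[u_a^T].$$

A *rate* is a positive, non-decreasing function $f$. It is *achievable* on $\mathcal{F}$ if some algorithm has $R^T_{L,I} = O(f(T))$ for every $I \in \mathcal{F}$. The hidden constant may depend on $I$, so weighting non-optimal pulls by reward gaps would change nothing.

The setting includes structured bandits, bandits with side observations, and stochastic partial monitoring. It also includes finite episodic reinforcement learning, with deterministic policies as actions and trajectories as observations.

Kalyanakrishnan (2019) shows that sub-linear regret on Bernoulli bandits with means in $[0,1)$ requires infinite exploration. He also observes that the requirement disappears on instances whose best mean is 1. Thus the amount of exploration needed depends on the family. We ask how much is needed for each family, and which amounts can occur at all.

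## 2 Notation and Background

### 2.1 Iterated Logarithms

Let $\ell_0(x) = x$ and $\ell_{j+1}(x) = \ln(1+\ell_j(x))$. Each $\ell_j$ is increasing, concave, and zero at 0, so $\ell_j(x/2) \geq \ell_j(x)/2$. We write $f = \Omega(g)$ if $\liminf f/g > 0$, and $f = \omega(g)$ if $f/g \to \infty$.

### 2.2 Estimates and Supports

We use the maximum norm, and write $\|\theta-\theta'\|_S = \max_{a \in S}\|\theta_a - \theta'_a\|$. If $\hat\theta_a$ is the mean of $m$ fresh observations of $a$, then in both models

$$\mathbb{P}\{\|\hat\theta_a - \theta_a\| > \epsilon\} \leq 2De^{-m\epsilon^2/2}. \tag{1}$$

In the categorical model, let $\mathrm{supp}(\theta) = \{(a,y) : \theta_a(y) > 0\}$. In the Gaussian model, let $\mathrm{supp}(\theta) = \emptyset$. We write $I \ll J$ if $\mathrm{supp}(\theta^I) \subseteq \mathrm{supp}(\theta^J)$. In this case every divergence $\mathrm{KL}(\theta^I_a, \theta^J_a)$ is finite. The support of an empirical mean is almost surely contained in the true support.

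### 2.3 Change of Instance

Let $B$ be an event determined by the first $T$ rounds, with $\mathbb{P}_{L,I}\{B\} \geq c > 0$. The data-processing inequality gives

$$\mathbb{P}_{L,J}\{B\} \geq \exp\left(-\frac{\kappa + \ln 2}{c}\right), \qquad \kappa = \sum_{a \in A} \mathbb{E}_{L,I}[u_a^T]\,\mathrm{KL}(\theta^I_a,\theta^J_a). \tag{2}$$

See Garivier, Ménard and Stoltz (2019). We also need a variant. Suppose that $\theta^I$ and $\theta^J$ agree on $S \subseteq A$, and that $B$ implies $u_a^T \leq m$ for all $a \notin S$. Then $B$ is determined by the algorithm's coins, the observation sequences of $S$, and the first $\lfloor m \rfloor$ observations of each other action. Applying data processing to these variables, we may take

$$\kappa = m \sum_{a \notin S}\mathrm{KL}(\theta^I_a,\theta^J_a). \tag{3}$$

### 2.4 Countable Unions of Compact Families

A sequence of instances converges if its parameters converge and its optimal sets are eventually constant. For fixed $L$ and $T$, both $\mathbb{E}_{L,I}[u_a^T]$ and $R^T_{L,I}$ are continuous in $I$, since observation laws are continuous in total variation.

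A family is *$\sigma$-compact* if it is a countable union of compact sets. Examples are countable families, closed families, and families described by finitely many continuous equations and inequalities.

We write each $\sigma$-compact family $\mathcal{G}$ as an increasing union of compact sets $\mathcal{G}_1 \subseteq \mathcal{G}_2 \subseteq \cdots$. In the categorical model we arrange that every positive probability occurring in $\mathcal{G}_k$ is at least $1/k$. Hence *a convergent sequence in $\mathcal{G}_k$ eventually has the support and the optimal set of its limit*.

## 3 Necessary and Sufficient Conditions

### 3.1 Iterated Elimination

Fix a family $\mathcal{G}$, an instance $I \in \mathcal{G}$, and a set $S \subseteq A$. An instance $J \in \mathcal{G}$ is an *$S$-twin* of $I$ if $I \ll J$ and $\theta^J_a = \theta^I_a$ for all $a \in S$. Define

$$\Phi_I(S) = \{a \in S : a \in O^J \text{ for every } S\text{-twin } J \text{ of } I\}.$$

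These are the actions in $S$ whose optimality can be confirmed by pulling only $S$. The set $\Phi_I(S)$ grows with $S$ and shrinks as $\mathcal{G}$ grows. Let $\Phi_I^j$ denote the $j$-fold iterate, with $\Phi_I^0(S) = S$. Our first condition asks that some action survive $j$ eliminations.

**Definition 1** ($E_j(\mathcal{F})$)**.** *There is a $\sigma$-compact family $\mathcal{G} \supseteq \mathcal{F}$ in which $\Phi_I^j(A) \neq \emptyset$ for every $I \in \mathcal{G}$.*

If $\mathcal{F}$ is itself $\sigma$-compact, it is enough to check $\mathcal{G} = \mathcal{F}$.

Our second condition asks that the first elimination tolerate some error in the parameters of non-optimal actions. A *margin* is a collection $\rho$ of upper semicontinuous functions $\rho_a : \Theta^A \to [0,1]$, for $a \in A$. Let $V_I$ be the set of actions that are optimal in every $J \in \mathcal{G}$ satisfying

$$I \ll J \quad\text{and}\quad \|\theta^J_a - \theta^I_a\| \leq \rho_a(\theta^I) \text{ for all } a \in A. \tag{4}$$

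For the zero margin, $V_I = \Phi_I(A)$.

**Definition 2** ($E_j^+(\mathcal{F})$, $j \geq 1$)**.** *There are a $\sigma$-compact family $\mathcal{G} \supseteq \mathcal{F}$ and a margin $\rho$ such that for every $I \in \mathcal{G}$,*

$$\Phi_I^{j-1}(V_I) \neq \emptyset, \quad\text{and}\quad \rho_a(\theta^I) > 0 \text{ for all } a \notin O^I.$$

### 3.2 Necessity

Suppose an action is pulled exponentially more often than every action outside a set $S$. Then it must be optimal in every $S$-twin, since the pulls outside $S$ are too few to rule the twin out. The next lemma applies this observation at a tower of scales.

**Lemma 1.** *Let $j \geq 1$ and $c = (j+1)^{-n}$. Consider a sequence of horizons $T \to \infty$ and numbers $M_T \to \infty$ with $M_T = o(\ell_{j-1}(T))$. Suppose that along this sequence, $R^T_{L,J} = o(M_T)$ for every $J \in \mathcal{G}$. Then for each $I \in \mathcal{G}$ there is a set $S$ such that $\Phi_I^{j-1}(S) \neq \emptyset$ and, for infinitely many of these horizons,*

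$$\mathbb{P}_{L,I}\{\forall a \in S : u_a^T > M_T\} \geq c. \tag{5}$$

*Proof.* Put $m_1 = M_T$, and $m_i = \sqrt{\ell_{j-i}(T)}$ for $2 \leq i \leq j$. Then $m_i = o(\ln m_{i+1})$ for $i < j$, and $m_j = o(T)$. For large $T$, the random sets $U_i = \{a : u_a^T > m_i\}$ therefore satisfy

$$U_1 \supseteq \dots \supseteq U_j \neq \emptyset.$$

There are at most $(j+1)^n$ such chains. Hence there is a chain $S_1 \supseteq \dots \supseteq S_j \neq \emptyset$ for which the event $B = \{\forall i : U_i = S_i\}$ has probability at least $c$ under $I$ at infinitely many horizons. We restrict attention to these horizons.

Let $i < j$, let $a \in S_{i+1}$, and let $J$ be an $S_i$-twin of $I$. On $B$, each action outside $S_i$ is pulled at most $m_i$ times. By (2) and (3), $\mathbb{P}_{L,J}\{B\} \geq e^{-O(m_i)}$. If $a \notin O^J$, then for large $T$,

$$R^T_{L,J} \geq m_{i+1}e^{-O(m_i)} \geq \sqrt{m_{i+1}} \geq M_T,$$

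contrary to our assumption. Thus $S_{i+1} \subseteq \Phi_I(S_i)$. By monotonicity, $S_j \subseteq \Phi_I^{j-1}(S_1)$, and we take $S = S_1$. □

The algorithm itself supplies the $\sigma$-compact family that our definitions require.

**Lemma 2.** *Suppose that $f$ is achievable on $\mathcal{F}$, and let $j \geq 1$.*

*(a) If $f$ is not $\Omega(\ell_{j-1})$, then $E_j(\mathcal{F})$ is true.*

*(b) If $f$ is not $\omega(\ell_j)$, then $E_j^+(\mathcal{F})$ is true.*

*Proof.* Let $L$ achieve $f$. Collect all the instances, inside or outside $\mathcal{F}$, on which it does so:

$$\mathcal{G} = \bigcup_{k \geq 1}\{I : R^T_{L,I} \leq kf(T) \text{ for all } T\}.$$

Each set in the union is closed. Hence $\mathcal{G}$ is $\sigma$-compact, and it contains $\mathcal{F}$.

(a) Choose horizons along which $f = o(\ell_{j-1})$. For $I \in \mathcal{G}$, apply Lemma 1 with $M_T = \sqrt{f(T)\ell_{j-1}(T)}$ to obtain a set $S$. An $A$-twin $J$ of $I$ generates the same distribution over histories. If $S \not\subseteq O^J$, then (5) gives $R^T_{L,J} \geq cM_T$ infinitely often, which is impossible. Hence $S \subseteq \Phi_I(A)$, and so $\Phi_I^j(A) \neq \emptyset$.

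(b) Choose horizons along which $f = O(\ell_j)$. Taking the supremum over these horizons, define

$$w_a(\theta) = \sup_T \frac{\mathbb{E}_{L,\theta}[u_a^T]}{\ell_j(T)} \in [0,\infty], \qquad \rho_a(\theta) = \frac{c\,\pi(\theta)}{8nD\,(1+w_a(\theta))}.$$

Here $\pi(\theta)$ is the smallest positive coordinate of $\theta$ in the categorical model, and 1 in the Gaussian model. The function $w_a$ is lower semicontinuous and $\pi$ is upper semicontinuous, so $\rho$ is a margin. If $I \in \mathcal{G}$ and $a \notin O^I$, then $w_a(\theta^I)$ is finite, and so $\rho_a(\theta^I) > 0$.

For $I \in \mathcal{G}$, apply Lemma 1 with $M_T = \sqrt{\ell_{j-1}(T)}$ to obtain a set $S$. It remains to show that $S \subseteq V_I$.

Let $J \in \mathcal{G}$ satisfy (4). If $\|\theta'_a-\theta_a\| \leq \delta \leq \pi(\theta)/2$, then $\mathrm{KL}(\theta_a,\theta'_a) \leq 2D\delta/\pi(\theta)$. Indeed, the divergence is at most $-\ln(1-\delta/\pi(\theta))$ in the categorical model and $D\delta^2/2$ in the Gaussian model. Therefore $\kappa \leq c\,\ell_j(T)/4$ in (2). If $S \not\subseteq O^J$, applying (2) to the event in (5) gives, infinitely often,

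$$R^T_{L,J} \geq 2^{-1/c}M_Te^{-\ell_j(T)/4} = 2^{-1/c}\frac{\sqrt{\ell_{j-1}(T)}}{(1+\ell_{j-1}(T))^{1/4}}.$$

This contradicts $R^T_{L,J} = O(\ell_j(T))$ along the chosen horizons. □

### 3.3 Sufficiency for Iterated Logarithms

An algorithm must carry out the eliminations using estimates. We first show that on each compact piece of the family, one precision suffices.

Fix a $\sigma$-compact $\mathcal{G}$ and a margin $\rho$, possibly zero, such that $\Phi_I^{j-1}(V_I) \neq \emptyset$ for all $I \in \mathcal{G}$. For $\epsilon > 0$, put

$$\rho^\epsilon_a(\theta) = \epsilon + \sup\{\rho_a(\theta') : \|\theta'-\theta\|_A \leq \epsilon\}.$$

For $I \in \mathcal{G}_k$, we define two blurred eliminations.

- $V_{I,k,\epsilon}$ is defined like $V_I$, with $\mathcal{G}_k$ and $\rho^\epsilon$ replacing $\mathcal{G}$ and $\rho$.
- $\Phi_{I,k,\epsilon}(S)$ is the set of actions in $S$ that are optimal in every $J \in \mathcal{G}_k$ with $I \ll J$ and $\|\theta^J-\theta^I\|_S \leq \epsilon$.

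Both sets grow as $\epsilon$ decreases, and the second grows with $S$.

**Lemma 3.** *For every $k$ and all sufficiently small $\epsilon > 0$, we have $\Phi_{I,k,\epsilon}^{j-1}(V_{I,k,\epsilon}) \neq \emptyset$ for all $I \in \mathcal{G}_k$.*

*Proof.* Otherwise the claim fails for some $I_m \in \mathcal{G}_k$ and precisions $\epsilon^{(m)} \to 0$, and we may assume that $I_m \to I \in \mathcal{G}_k$. Let $S_1 = V_I$ and $S_{i+1} = \Phi_I(S_i)$. Since $S_j \neq \emptyset$, we obtain a contradiction by showing that for large $m$,

$$S_1 \subseteq V_{I_m,k,\epsilon^{(m)}}, \qquad S_{i+1} \subseteq \Phi_{I_m,k,\epsilon^{(m)}}(S_i) \text{ for } i < j.$$

Suppose one of these inclusions fails infinitely often. Along a subsequence, a fixed action $a$ in its left side is eliminated by instances $J_m \to J \in \mathcal{G}_k$. By Section 2.4, $a \notin O^J$ and $I \ll J$. For the first inclusion, upper semicontinuity shows that $J$ satisfies (4), which contradicts $a \in V_I$. For the others, $J$ is an $S_i$-twin of $I$, which contradicts $a \in \Phi_I(S_i)$. □

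Choose a non-increasing sequence $0 < \epsilon_k < 1/k$ such that Lemma 3 holds with $\epsilon = 2\epsilon_k$.

**Lemma 4.** *Let $j \geq 1$. If $E_j(\mathcal{F})$ is true, every rate $f = \omega(\ell_j)$ is achievable. If $E_j^+(\mathcal{F})$ is true, $\ell_j$ is achievable.*

*Proof.* Take $\mathcal{G}$ and $\rho$ from the relevant definition, using the zero margin in the first case. Let

$$m(x,\delta) = \lceil 2(x+\ln(2nD))/\delta^2 \rceil.$$

By (1), an estimate from $m(x,\delta)$ pulls errs by more than $\delta$ with probability at most $e^{-x}/n$.

*The algorithm.* We work in epochs $q = 1, 2, \dots$. In epoch $q$, put $x_1 = 2^q$ and $x_{i+1} = e^{x_i/2}$. The epoch lasts exactly $\lceil x_{j+1} \rceil$ rounds, and any unfinished work is then dropped. It uses an index $k = k(q)$ and the precision $\epsilon = \epsilon_k$. We let $k(q)$ increase to infinity slowly enough that $\epsilon^{-4} \leq x_1$ for all large $q$.

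An epoch consists of independent *attempts*. Every step of an attempt uses fresh observations.

- **Step 0.** Pull each action $x_1$ times, obtaining means $\tilde\theta$. Put $\delta_a = \rho_a^\epsilon(\tilde\theta)/2$. Call $J \in \mathcal{G}_k$ a *candidate* if $\mathrm{supp}(\tilde\theta) \subseteq \mathrm{supp}(\theta^J)$.
- **Step 1.** Pull each action $a$ exactly $m(x_1,\delta_a)$ times, obtaining $\hat\theta$. Let $S_1$ contain the actions that are optimal in every candidate $J$ with $\|\theta_a^J-\hat\theta_a\| \leq \delta_a$ for all $a$.
- **Step $i$, for $2 \leq i \leq j$.** Pull each action in $S_{i-1}$ exactly $m(x_i,\epsilon)$ times, obtaining $\hat\theta$. Let $S_i$ contain the actions in $S_{i-1}$ that are optimal in every candidate $J$ with $\|\theta^J-\hat\theta\|_{S_{i-1}} \leq \epsilon$.

If $S_j \neq \emptyset$, pull one of its actions for the rest of the epoch. Otherwise begin a new attempt.

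*Number of attempts.* Fix $I \in \mathcal{G}$ with $O^I \neq A$, and consider $q$ so large that $I \in \mathcal{G}_k$. Except with probability $2nDe^{-\sqrt{x_1}/2}$, we have $\|\tilde\theta-\theta^I\|_A \leq \epsilon$. In that case $\mathrm{supp}(\tilde\theta) = \mathrm{supp}(\theta^I)$, and

$$\epsilon + \rho_a(\theta^I) \leq 2\delta_a \leq \rho_a^{2\epsilon}(\theta^I). \tag{6}$$

If the later estimates are also within their tolerances, then $S_1 \supseteq V_{I,k,2\epsilon}$ and $S_i \supseteq \Phi_{I,k,2\epsilon}(S_{i-1})$. Lemma 3 then gives $S_j \neq \emptyset$. So for large $q$, each attempt is the last with probability at least $1/2$.

*Regret of an attempt.* Let $\rho_\star = \min_{a \notin O^I}\rho_a(\theta^I)$. We always have $\delta_a \geq \epsilon/2$. Together with (6), this bounds the expected number of non-optimal pulls in Steps 0 and 1 by

$$O\left(\frac{x_1}{(\epsilon+\rho_\star)^2} + x_1^{3/2}e^{-\sqrt{x_1}/2}\right).$$

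The instance $I$ is almost surely a candidate, so $\mathbb{P}\{S_i \not\subseteq O^I\} \leq e^{-x_i}$. The phase following Step $i$ pulls only actions in $S_i$, and lasts $O(x_{i+1}\sqrt{x_1})$ rounds. This also holds for the final phase, when $i = j$. Since $x_i \geq x_1$, the expected regret of such a phase is $O(\sqrt{x_1}\,e^{-x_i/2}) = O(1)$.

*Total regret.* For large $q$, epoch $q$ thus has expected regret $O(2^q/(\epsilon_{k(q)}+\rho_\star)^2)$. Also, $\ell_i(x_{i+1}) \geq \ell_{i-1}(x_i)/2$, so $\ell_j(x_{j+1}) \geq 2^{q-j}$. If round $T$ lies in epoch $q \geq 2$, then $T$ exceeds the length of epoch $q-1$, and hence $\ell_j(T) \geq 2^{q-1-j}$. Summing over epochs, we get

$$R^T_{L,I} = O\left(\frac{\ell_j(T)}{(\epsilon_{k(q)}+\rho_\star)^2}\right).$$

Under $E_j^+$ we have $\rho_\star > 0$, which proves the second claim. For the first, note that the epoch boundaries do not depend on $k(\cdot)$. Since $f/\ell_j \to \infty$, we can make $k(q)$ grow so slowly that $\epsilon_{k(q)}^{-2} \leq f(T)/\ell_j(T)$ throughout every sufficiently late epoch $q$. □

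### 3.4 Sufficiency for Bounded Regret

The preceding algorithm pulls every action infinitely often, so bounded regret needs a different one. We enumerate hypotheses, and test each by pulling only actions that it declares optimal. The danger is that a false hypothesis may take very long to refute. We choose the hypotheses so that a slow refutation is never costly.

**Lemma 5.** *If $E_n(\mathcal{F})$ is true, some algorithm has $\sup_T R^T_{L,J} < \infty$ for every $J \in \mathcal{F}$.*

*Proof.* Take $\mathcal{G}$ from Definition 1.

*Safe sets.* For $I \in \mathcal{G}_k$, call $S$ *$k$-safe for $I$* if $S \subseteq O^J$ for every $S$-twin $J$ of $I$ in $\mathcal{G}_k$. A union of $k$-safe sets is $k$-safe, so there is a largest one, $K_k(I)$. It shrinks as $k$ grows.

The $n+1$ sets $A \supseteq \Phi_I(A) \supseteq \dots \supseteq \Phi_I^n(A)$ are non-empty, so two consecutive ones coincide. The resulting fixed point of $\Phi_I$ is $k$-safe. Hence $K_k(I) \neq \emptyset$.

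If $I_m \to I$ in $\mathcal{G}_k$, then $K_k(I)$ is $k$-safe for $I_m$ when $m$ is large. Otherwise a limit of offending twins of the $I_m$ would be an offending twin of $I$. Consequently, for every set $S$ and support $Y$, the set

$$Z_{k,S,Y} = \{I \in \mathcal{G}_k : K_k(I) \subseteq S,\ \mathrm{supp}(\theta^I) = Y\}$$

is compact.

*Hypotheses.* The part of $Z_{k,S,Y}$ on which $K_k(I) = S$ is a difference of compact sets. Write it as a countable union of non-empty compact sets. We call each of these a *hypothesis* with *level* $k$, *scope* $S$, and *support* $Y$. Arrange all the hypotheses in one sequence. For a hypothesis $H$ with these attributes, define

$$d(\theta,H) = \min_{I \in H}\|\theta-\theta^I\|_S.$$

The instances $J \in \mathcal{G}_k$ with $Y \subseteq \mathrm{supp}(\theta^J)$ and $S \not\subseteq O^J$ form a compact set. Since $S$ is $k$-safe throughout $H$, the distance $d(\theta^J,H)$ is positive on this set. It is therefore at least some $\eta_H > 0$ there. Say that $H$ is *available at $s$* if $2s^{-1/4} < \eta_H$.

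*The algorithm.* For $H$ with scope $S$ and support $Y$, the procedure Visit$(H,r)$ performs the following iteration for $s = r, r+1, \dots$.

1. Pull each action in $S$ exactly $s$ times, obtaining fresh means $\hat\theta$.
2. If $d(\hat\theta,H) > s^{-1/4}$, return.
3. Find the first hypothesis $H'$ that is available at $s$, has support $Y$, has scope strictly contained in $S$, and satisfies $d(\hat\theta,H') \leq s^{-1/4}$. If there is one, call Visit$(H',s)$.

Each call keeps its own counter $s$. The main program is the same loop with $S = A$ and $r = 1$. It omits line 2, and uses $Y = \mathrm{supp}(\hat\theta)$ in line 3.

*Costly loops have few iterations.* Fix the actual instance $J \in \mathcal{G}_{k_0}$. Almost surely, every visited hypothesis has its support contained in $\mathrm{supp}(\theta^J)$. Call $H$ *true* if $d(\theta^J,H) = 0$. Call an iteration *accurate* if $\|\hat\theta-\theta^J\|_S \leq s^{-1/4}$. By (1), iteration $s$ is inaccurate with probability at most $\beta_s = 2nDe^{-\sqrt{s}/2}$.

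We claim that there is an $s_0$, depending only on $J$, with the following property. *In every loop whose scope $S$ is not contained in $O^J$, each iteration $s \geq s_0$ is the last with conditional probability at least $1/2$.* There are finitely many pairs $(S,Y)$, so we may treat them separately.

**Case 1: some true hypothesis has support $Y$ and scope strictly contained in $S$.** Let $H'$ be the first one. For large $s$ it is available, and the finitely many untrue hypotheses before it are at distance more than $2s^{-1/4}$ from $\theta^J$. An accurate iteration therefore either returns or calls Visit$(H',s)$. That call returns only if one of its own iterations is inaccurate, which has probability at most $\sum_{t \geq s}\beta_t$. The claim follows.

The main loop falls under this case. For large $s$, an accurate iteration finds $Y = \mathrm{supp}(\theta^J)$. Moreover, $J$ itself lies in a hypothesis with scope $K_{k_0}(J) \subseteq O^J \subsetneq A$.

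**Case 2: there is no such hypothesis.** Let the loop belong to a hypothesis $H$ of level $k$. It suffices to show that $d(\theta^J,H) > 2s^{-1/4}$ for all $s \geq s_0$, since an accurate iteration then returns.

If $k \geq k_0$, then $J \in \mathcal{G}_k$. Since $H$ was available when called, $d(\theta^J,H) \geq \eta_H > 2s^{-1/4}$.

If $k < k_0$, suppose that some $I \in Z_{k,S,Y}$ agrees with $J$ on $S$. Put $S' = K_{k_0}(I) \subseteq K_k(I) \subseteq S$. Then $J$ is an $S'$-twin of $I$ in $\mathcal{G}_{k_0}$, so $S' \subseteq O^J$, and hence $S' \subsetneq S$. But then $I$ lies in a true hypothesis with scope $S'$ and support $Y$, which this case excludes.

Thus $\theta^J$ has positive distance, in $\|\cdot\|_S$, from the compact set $Z_{k,S,Y} \supseteq H$. Only finitely many levels are below $k_0$, so $d(\theta^J,H)$ has a positive lower bound independent of $H$. This proves the claim.

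*Total regret.* Let $b_m(r)$ be the supremum of the expected number of non-optimal pulls, nested calls included, over the loops that can start at counter $r$ with a scope of size at most $m$. Loops with scope inside $O^J$ cost nothing. So $b_0 = 0$, and the claim gives

$$b_m(r) \leq \sum_{t \geq 0} \min(1, 2^{s_0-t})\,\big(n(r+t) + b_{m-1}(r+t)\big).$$

By induction on $m$, we have $b_m(r) \leq C_m r$ for finite constants $C_m$. The regret at every horizon is at most $b_n(1) < \infty$. □

### 3.5 Final Result

We now assemble the lemmas.

**Theorem 1.** *Let $\mathcal{F}$ be any family of instances with $n$ actions, and let $j \geq 1$. Then*

$$E_j(\mathcal{F}) \iff \text{some rate that is not } \Omega(\ell_{j-1}) \text{ is achievable} \iff \text{every rate } \omega(\ell_j) \text{ is achievable}, \tag{7}$$

$$E_j^+(\mathcal{F}) \iff \text{some rate that is not } \omega(\ell_j) \text{ is achievable} \iff \ell_j \text{ is achievable}, \tag{8}$$

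$$E_n(\mathcal{F}) \iff \text{bounded regret is achievable}. \tag{9}$$

*Consequently, if $h$ is the largest $j \in \{0,\dots,n\}$ for which $E_j(\mathcal{F})$ is true, the achievable rates form one of the following $2n$ sets.*

| Condition | Achievable rates |
|---|---|
| $h = 0$ | exactly those that are $\Omega(T)$ |
| $1 \leq h \leq n-1$, and $E_h^+(\mathcal{F})$ is false | exactly those that are $\omega(\ell_h)$ |
| $1 \leq h \leq n-1$, and $E_h^+(\mathcal{F})$ is true | exactly those that are $\Omega(\ell_h)$ |
| $h = n$ | all rates |

*Proof.* In each of (7) and (8), Lemma 2 shows that the second statement implies the first, and Lemma 4 shows that the first implies the third. The third implies the second: use the rate $\sqrt{\ell_{j-1}}$ in (7) and $\ell_j$ in (8). For (9), combine Lemma 5 with Lemma 2(a) for $f = 1$.

If $h = n$, the table follows from (9). Otherwise $E_{h+1}$ is false, so by (7) every achievable rate is $\Omega(\ell_h)$. This settles $h = 0$, since the rate $T$ is always achievable. For $h \geq 1$, (7) makes every rate $\omega(\ell_h)$ achievable. By (8), the remaining rates that are $\Omega(\ell_h)$ are all achievable if $E_h^+$ is true, and none is achievable if it is false. □

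Lemmas 1 and 2 remain valid if a different algorithm is used at each horizon. Hence knowing $T$ in advance makes no additional rate achievable.

## 4 Discussion

### 4.1 All $2n$ Cases Occur

Number the actions $1, \dots, n$. Exactly one of them is faulty, and action $i+1$ inspects action $i$. Formally, in instance $W_i$ the only non-optimal action is $i$. If $i < n$, action $i+1$ returns a coin with bias $3/4$. All other actions return fair coins.

For $i < n$, the set $\{i+1\}$ is a fixed point of $\Phi_{W_i}$, so it survives every elimination. The $\{1,\dots,m\}$-twins of $W_n$ are $W_m, \dots, W_n$, and so

$$\Phi_{W_n}(\{1,\dots,m\}) = \{1,\dots,m-1\}.$$

Thus $h = n-1$, and the constant margin $1/8$ establishes $E_{n-1}^+$. The best rate is exactly $\ell_{n-1}$. For example, three actions and three instances give the rate $\log\log T$. On $W_3$, action 1 is checked by about $\log T$ pulls of action 2, which is in turn checked by about $\log\log T$ pulls of action 3.

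Now enlarge the family by letting the bias in $W_{n-1}$ take every value in $(1/2, 3/4]$. We still have $h = n-1$. However, any margin in Definition 2 is positive for action $n$ at $W_n$, so $V_{W_n} \subseteq \{1,\dots,n-2\}$. This set does not survive $n-2$ eliminations. Hence the achievable rates are exactly $\omega(\ell_{n-1})$.

For smaller $h \geq 1$, use these constructions with $h+1$ actions and add copies of action 1. Two instances with equal parameters and disjoint optimal sets give $h = 0$. A single instance gives $h = n$.

### 4.2 Observed Rewards

Suppose the reward of each action is a fixed linear function of its observation, and the optimal actions are those with the largest mean reward $p_\star(I)$. In the categorical model this allows any function of the observed symbol. We call a set of such instances a *bandit family*. A pair $(I,J)$ is *confusing* if $J$ is an $O^I$-twin of $I$ and $p_\star(J) > p_\star(I)$.

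**Corollary 1.** *A bandit family admits bounded regret if and only if it is contained in a $\sigma$-compact bandit family with no confusing pair. On every other bandit family, the achievable rates are exactly those that are $\Omega(\log T)$.*

*Proof.* The set of all bandit instances is $\sigma$-compact, so in Definition 1 we may intersect $\mathcal{G}$ with it. Then $\Phi_I(A) = O^I$. An $O^I$-twin gives every action in $O^I$ the same mean, $p_\star(I)$. Hence $\Phi_I(O^I)$ is empty if some pair $(I,J)$ is confusing, and equals $O^I$ otherwise. So $E_2$ and $E_n$ are both equivalent to the stated condition. Now apply (7) and (9), together with the fact that UCB has regret $O(\log T)$ for rewards with a known sub-Gaussian parameter. □

Bernoulli instances with $p_\star = 1$ form a $\sigma$-compact family with no confusing pair. This accounts for the exception mentioned in Section 1.

The enlargement to a $\sigma$-compact family cannot be omitted. Take two Bernoulli arms, with $p_1 \in [0.4, 0.6]$. Let $p_2 = 0.1$ if $p_1$ is rational, and $p_2 = 0.9$ otherwise. This family has no confusing pair. By Baire's theorem, however, the irrationals in an interval are not a countable union of closed sets. Every $\sigma$-compact enlargement therefore contains $(p_1, 0.9)$ for some rational $p_1 \in [0.4, 0.6]$, and so has a confusing pair. Logarithmic regret is unavoidable, although every countable subfamily admits bounded regret.

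### 4.3 Sub-linear Regret and Infinite Exploration

The two notions with which we began fit into the classification as follows.

**Corollary 2.** *(a) Some algorithm has regret $o(T)$ on every instance of $\mathcal{F}$ if and only if $E_1(\mathcal{F})$ is true. In that case every rate $\omega(\log T)$ is achievable.*

*(b) If $\mathcal{F}$ is $\sigma$-compact, some algorithm almost surely makes finitely many non-optimal pulls on every instance if and only if bounded regret is achievable.*

*Proof.* (a) One direction, and the last sentence, follow from (7). For the other direction, let $\mathcal{G}$ contain the instances for which $R^T_{L,I} - T/(2n)$ is bounded above. This family is $\sigma$-compact and contains $\mathcal{F}$. If $\Phi_I(A) = \emptyset$, each action is non-optimal in some instance of $\mathcal{G}$ with the same parameters as $I$. Summing over actions gives $T \leq T/2 + O(1)$, a contradiction.

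(b) Bounded regret implies finitely many non-optimal pulls almost surely. Conversely, fix $I \in \mathcal{F}$. There are $S \neq \emptyset$ and $m$ such that, with positive probability, every action in $S$ is pulled infinitely often and every other action at most $m$ times. This event depends on only the first $m$ observations of each action outside $S$. By absolute continuity, it has positive probability under every $S$-twin $J \in \mathcal{F}$, which forces $S \subseteq O^J$. Thus $\Phi_I(S) = S$, and $E_n(\mathcal{F})$ is true. □

So on a $\sigma$-compact bandit family, infinite exploration is necessary exactly when logarithmic regret is.

### 4.4 Other Observation Models

Theorem 1 places no restriction on the family, but some restriction on the observations is need. Let action 1 return nothing, and let action 2 return a positive integer $y$. In instance $I$, its probability is proportional to $y^{-3/2}$, and only action 1 is optimal. In instance $J$, its probability is $2^{-y}$, and only action 2 is optimal.

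Pull action 1 in round $t$ exactly when some observation so far exceeds $3\log_2 t$. This has bounded regret on $J$, and regret $O(\sqrt{\log T})$ on $I$.

Conversely, suppose the regret on $I$ is at most $m/4$ for an integer $m \geq 1$. For a suitable constant $C$, with probability at least $1/2$ on $I$, action 2 is pulled at most $m$ times and its observations sum to at most $Cm^2$. This event has probability at least $2^{-Cm^2-1}$ on $J$, where it costs at least $T-m$. The best rate is therefore $\sqrt{\log T}$, which is not in our table. We do not classify general observation laws, or problems with infinitely many actions.

### 4.5 Earlier Work

The change of instance in Section 2.3 goes back to Lai and Robbins (1985). Confusing pairs come from the theory of structured bandits developed by Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997). Under regularity assumptions, that theory finds the best coefficient of $\log T$, and Komiyama, Honda and Nakagawa (2015) do the same for partial monitoring. A zero coefficient does not determine the rate, as Sections 4.1 and 4.2 show.

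The closest work on bounded regret is that of Lattimore and Munos (2014). They give a sufficient condition and lower bounds, with a class of "ambiguous" parameters lying between the two. Bubeck, Perchet and Rigollet (2013) and Jun and Zhang (2020) obtain bounded regret for particular families, and Slivkins, Xu and Zuo (2025) use a related identifiability condition to characterise the success of the greedy algorithm. Corollary 1 decides, for every family in our models, whether regret can be bounded on all its instances. The proof of Corollary 2(b) adapts the finite-pull argument of Kalyanakrishnan (2019).

Countable unions of closed sets play a similar role in hypothesis testing (Cover, 1973; Dembo and Peres, 1994), and Lemma 5 builds on the idea of learning by enumeration (Gold, 1967). Ashutosh et al. (2021) found rates barely above $\log T$ for bandits with unknown tail parameters. Two earlier classifications are similar in spirit to ours: that of minimax rates in adversarial partial monitoring (Bartók et al., 2014), and that of distribution-dependent rates in supervised learning (Bousquet et al., 2021). We know of no earlier classification of instance-dependent regret for arbitrary families, or of an earlier appearance of the hierarchy in Section 4.1.
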